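\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{relation}{Relation}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zt}{\mathbb{Z}_3}

\begin{document}
\title{A Ternary Less Noisy 3-Receiver Broadcast Channel with Confidential Messages for Which No Finite-Letter Superposition Region Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we examine how far the known equivocation rates for the 3-receiver broadcast channel (BC) with 3 degraded message sets can be exceeded when the receivers form a less noisy chain whose weakest member is the wiretapper. We give one explicit channel with three inputs for which superposition coding over blocks of $m$ letters, with or without Marton binning, is suboptimal for every $m$. On this channel, let the equivocation rate of the first confidential message be $\delta$ below its maximum. For each $m$ and all sufficiently small $\delta$, the best $m$-letter equivocation rate of the second message is exactly $2^m\delta$. The true optimum is at least a constant times $\sqrt{\delta/\log(1/\delta)}$, so every finite-letter region loses an unbounded factor in this rate. An outer bound based on reverse hypercontractivity shows that the true optimum nevertheless tends to zero with $\delta$. For each $m$, we also construct less noisy chains with nine inputs whose $m$-letter region must be scaled by a factor arbitrarily close to $5/4$, or more, to cover the true region. A factor of $2$ suffices for every less noisy chain. In addition, the ternary channel contradicts the outer bound stated by Choo and Wong for this model.
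\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{transmitter} on a shared medium is heard by every terminal in range, and may wish to serve some of them while hiding its messages from another. Wyner \cite{wyner} showed that channel noise can provide such secrecy, measured by the equivocation rate at the wiretapper. Csisz\'ar and K\"orner \cite{ck} then found the rate-equivocation region of the 2-receiver broadcast channel (BC). Their answer is a single-letter formula, which involves only one use of the channel.

Later studies considered two legitimate receivers, each with its own confidential message. Bagherikaram {\em et al.}~\cite{bmk} showed that superposition coding is optimal when the three outputs form a degraded chain. Ekrem and Ulukus \cite{eu} needed only that the legitimate receivers be degraded with respect to each other and less noisy \cite{km} than the wiretapper. Benammar and Piantanida \cite{bp} settled the case where the legitimate receivers are in less noisy order and the wiretapper is a degraded version of the stronger one. They also gave a general inner bound that includes Marton binning. Each of these converses for ordered channels assumes at least one degraded pair.

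Nair and El Gamal \cite{neg} studied the 3-receiver BC with degraded message sets, and Choo and Wong \cite{cw} added secrecy constraints to it. In this model, $W_0$ is sent to all receivers, $W_1$ to receivers 1 and 2, and $W_2$ to receiver 1, with receiver 3 acting as a wiretapper for $W_1$ and $W_2$. For a less noisy chain, two reductions of the model have single-letter solutions:
\begin{enumerate}
\item without $W_2$, the rate-equivocation region was found in \cite{cw} and by Chia and El Gamal \cite{ceg};
\item without secrecy, superposition coding is optimal, as shown by Nair and Wang \cite{nw}.
\end{enumerate}
For the full model, the outer bound in \cite[Theorem 2]{cw} states that the single-letter equivocation rates of superposition coding cannot be exceeded if receiver 1 is more capable than receiver 3.

Our objective is to find how much can be gained over those rates, and how long the blocks must be to obtain the gain. We show that, on one fixed ternary channel, each block length $m$ yields rates that no shorter blocks yield, and each $m$ still loses an unbounded factor in the rate of $W_2$. We determine a face of every $m$-letter region exactly, and we bound the true region near the corner where these faces meet. We also show that no fixed $m$ approximates the true region within a factor below $5/4$ over all less noisy chains with nine inputs.

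The closest earlier method is that of Nair and Yazdanpanah \cite{ny}, who used a two-letter extension to beat superposition coding for 2 degraded message sets without secrecy. Marton's inner bound has since been shown to be suboptimal as well \cite{hll}. For quantum channels, Elkouss and Strelchuk \cite{es} showed that private information can be superadditive for any number of uses, with a channel chosen according to that number. Our examples exploit the fact that mutual information need not be concave in the proportion in which two channels are mixed. A failure of this kind, without an ordering of the channels, was exhibited by Kireeva and Mourrat \cite{kimo}. Our wiretapper's channel is known from zero-error list decoding \cite{elias}, and our main outer bound uses the reverse hypercontractive inequality of Mossel {\em et al.}~\cite{mos}.

The remaining sections are arranged as follows. Section \ref{model} defines the model and the $m$-letter regions, and Section \ref{results} states the results. The inner bounds are proved in Section \ref{inner} and the outer bounds in Section \ref{outer}. Section \ref{concl} concludes, and the Appendix contains two auxiliary calculations.

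\section{The 3-Receiver Less Noisy BC with Degraded Message Sets}\label{model}
All alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. Boldface letters denote sequences. The channel $p(y_1,y_2,y_3|x)$ is memoryless.

A code of length $n$ maps independent uniform messages $(W_0,W_1,W_2)$, of rates $(R_0,R_1,R_2)$, to an input $\bX$. Receiver 1 decodes all three messages, receiver 2 decodes $(W_0,W_1)$, and receiver 3 decodes $W_0$. As in \cite{cw}, a tuple $(R_0,R_1,R_{1e},R_2,R_{2e})$ is achievable if there are codes with vanishing error probability and
\begin{equation}\label{sec}
H(W_k|\bY_3)\ge nR_{ke}-o(n),\ k=1,2,\qquad H(W_1,W_2|\bY_3)\ge n(R_{1e}+R_{2e})-o(n).
\end{equation}
Let $\cE$ be the closure of the set of nonnegative pairs $(R_{1e},R_{2e})$ that occur in achievable tuples. It is convex by time sharing. Our inner bounds use deterministic encoders and $R_0=0$. Our outer bounds allow stochastic encoders and any $R_0$.

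We write $Y\succeq Z$, and call $Y$ less noisy than $Z$, if $I(U;Y)\ge I(U;Z)$ whenever $U\to X\to(Y,Z)$. Equivalently, $I(X;Y)-I(X;Z)$ is concave in the input distribution \cite{vd}. The relation extends to products of channels, as is seen by replacing one coordinate at a time. A \emph{less noisy chain} is a BC with $Y_1\succeq Y_2\succeq Y_3$, and all BCs below are of this kind.

For a block $\bX$ of $m$ letters and $U_1\to U_2\to\bX$, put
\[
A=I(U_2;\bY_2|U_1)-I(U_2;\bY_3|U_1),\qquad B=I(\bX;\bY_1|U_2)-I(\bX;\bY_3|U_2).
\]
The \emph{$m$-letter superposition region} $\cS_m$ is the closure of the set of nonnegative pairs satisfying
\begin{equation}\label{Sm}
mR_{1e}\le A,\qquad m(R_{1e}+R_{2e})\le A+B
\end{equation}
for some $(U_1,U_2,\bX)$. It is convex, since a time-sharing variable can be included in $U_1$ and $U_2$.

Marton binning does not enlarge this region. The inner bound of \cite[Theorem 2]{bp}, with auxiliary variables renamed $(T,Q,V_1,V_2)$, includes the constraints $R_{1e}\le A$ and
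\[
R_{1e}+R_{2e}\le A+I(V_1;Y_1|T,Q)-I(V_1;V_2|T,Q)-I(V_1;Y_3|U_2),
\]
where $U_1=T$ and $U_2=(T,Q,V_2)$. The last three terms sum to at most $I(V_1;Y_1|U_2)-I(V_1;Y_3|U_2)$, which is at most $B$ because $Y_1\succeq Y_3$. Hence that bound, applied to blocks of $m$ letters, lies in $\cS_m$.

Our examples have a common form. Given $Y_1\succeq Y_3$, let $Y^{(s)}$ be the channel that acts as $Y_1$ with probability $s$ and as $Y_3$ otherwise, and reports which was used. For an input distribution $p$, put
\[
\Delta(p)=I(X;Y_1)-I(X;Y_3),\qquad C=\max_p\Delta(p).
\]
Since $I(X;Y^{(s)})=I(X;Y_3)+s\Delta(p)$, we have $Y^{(s)}\succeq Y^{(s')}$ for $s\ge s'$. A \emph{switch BC} has $Y_2=Y^{(t)}$ for some $0<t<1$. We shall see that its largest $R_{1e}$ is $tC$. For $0\le\delta\le tC$, define
\[
\rho(\delta)=\max\{R:(tC-\delta,R)\in\cE\},\qquad \rho_m(\delta)=\max\{R:(tC-\delta,R)\in\cS_m\}.
\]
Finally, for a given $(U_2,\bX)$ we write
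\begin{equation}\label{g}
g(s)=I(\bX;\bY^{(s)}|U_2)-I(\bX;\bY_3|U_2),
\end{equation}
so that, for a switch BC,
\begin{equation}\label{AB}
A=I(\bX;\bY_2|U_1)-I(\bX;\bY_3|U_1)-g(t),\qquad B=g(1).
\end{equation}

\section{Bounds to the Equivocation Region}\label{results}
We begin with a multi-letter description, obtained by standard arguments.

\begin{lemma}\label{lem}
For every less noisy chain, $\cE$ is the closure of $\bigcup_m\cS_m$, and $\cE\subseteq2\cS_1$.
\end{lemma}
\begin{IEEEproof}
See Sections \ref{ach}, \ref{eqv} and \ref{outgen}.
\end{IEEEproof}

The region $\cE$ is also the secrecy capacity region in the model of \cite{bp}, where each legitimate receiver has one message and both messages are fully secret. Indeed, the converse in Section \ref{outgen} applies to that model unchanged, and $\cS_m$ is achievable there by \cite[Theorem 2]{bp} with $T=U_1$, $Q=V_2=U_2$ and $V_1=\bX$. The results below therefore hold for that model too.

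\subsection{The Ternary BC}
Let $X\in\Zt$. Each receiver observes a \emph{list}, that is, a subset of $\Zt$ containing $X$:
\begin{enumerate}
\item $Y_1$ is uniform over the two lists of odd size, so that it is an erasure channel;
\item $Y_2$ is uniform over all four lists;
\item $Y_3$ is uniform over the two lists of even size.
\end{enumerate}
Put $c=\log(4/3)$. We show in the Appendix that $Y_1\succeq Y_3$ and $C=c/2$, attained by the uniform input. The size of the list tells receiver 2 whether it saw $Y_1$ or $Y_3$, so this is a switch BC with $t=1/2$.

\begin{theorem}\label{thm1}
For the ternary BC and every $m\ge1$, we have $\rho_m(\delta)\le2^m\delta$ for $0\le\delta\le c/4$. Equality holds for
\[
0\le\delta\le\delta_m\triangleq\frac{c}{m4^m}.
\]
\end{theorem}
\begin{IEEEproof}
See Section \ref{achter} for achievability and Section \ref{outm} for the converse.
\end{IEEEproof}

\begin{theorem}\label{thm2}
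For the ternary BC, $\rho(0)=0$, and there is a constant $K$ such that, for all sufficiently small $\delta>0$,
\begin{equation}\label{main}
\frac12\sqrt{\frac{c\,\delta}{\log(c/\delta)}}\ \le\ \rho(\delta)\ \le\ K\sqrt{\frac{\log\log(1/\delta)}{\log(1/\delta)}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section \ref{achter} for the lower bound and Section \ref{outter} for the rest.
\end{IEEEproof}

Thus the boundary of $\cS_m$ leaves the corner $(c/4,0)$ along a line of slope $-2^m$. The boundary of $\cE$ has a vertical tangent there, but contains no vertical segment.

\begin{corollary}\label{cor1}
For the ternary BC and every $m\ge1$, the region $\cS_{m+1}$ is not contained in the convex hull of $\cS_1\cup\dots\cup\cS_m$, and $\rho(\delta)/\rho_m(\delta)\to\infty$ as $\delta\to0$. In particular, $\cS_m\ne\cE$.
\end{corollary}
\begin{IEEEproof}
The convex hull lies in the half-plane $R_{2e}\le2^m(c/4-R_{1e})$, while $\rho_{m+1}(\delta_{m+1})=2^{m+1}\delta_{m+1}$. The limit follows from \eqref{main}.
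\end{IEEEproof}

\begin{corollary}\label{cor2}
The outer bound of \cite[Theorem 2]{cw} does not hold for the ternary BC, although $Y_1$ is more capable than $Y_3$. Neither does its $m$-letter version, for any $m$.
\end{corollary}
\begin{IEEEproof}
Less noisy implies more capable. The bound includes $R_{1e}\le A$ and $R_{2e}\le B$ with $U_1\to U_2\to X$, so its $m$-letter version would give $\cE\subseteq\cS_m$.
\end{IEEEproof}

For example, $(R_{1e},R_{2e})=(7c/32,c/8)$ lies in $\cE$, whereas that bound permits only $R_{2e}\le c/16$ at this $R_{1e}$. Its proof uses \cite[Relation 1]{cw}, which treats the future outputs of receivers 2 and 3 as interchangeable. That relation fails here. If a uniform symbol is sent twice, and $Y_{k,i}$ is the $i$th output of receiver $k$, then $I(Y_{2,2};Y_{3,1})-I(Y_{3,2};Y_{3,1})=c/4$.

\subsection{Switch BCs with Other Input Alphabets}
The unbounded factor in Corollary \ref{cor1} occurs near one corner of the region. If the channel may depend on $m$, the loss is also a fixed fraction of the size of the region.

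\begin{theorem}\label{thm3}
For all $t,\epsilon\in(0,1)$, there is a switch BC with nine inputs and parameter $t$ such that, for every $m$,
\begin{equation}\label{nine}
\max_{\cS_m}\Big(\frac{R_{1e}}{tC}+\frac{R_{2e}}{C}\Big)\le1+m\epsilon,\qquad
\max_{\cE}\Big(\frac{R_{1e}}{tC}+\frac{R_{2e}}{C}\Big)\ge\frac{5-t}{4}.
\end{equation}
Consequently, for every $m$ and every $0<\lambda<5/4$, some less noisy chain with nine inputs has $\cE\not\subseteq\lambda\cS_m$.
\end{theorem}
\begin{IEEEproof}
See Sections \ref{achnine} and \ref{outm} for \eqref{nine}. The last statement follows by taking $t$ and $\epsilon$ small.
\end{IEEEproof}

Among switch BCs, three is the smallest number of inputs that allows an unbounded factor.

\begin{theorem}\label{thm4}
For every binary-input switch BC with $C>0$, there is a finite $K'$, depending on the channel, such that $\rho(\delta)\le K'\rho_1(\delta)$ for all $\delta$.
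\end{theorem}
\begin{IEEEproof}
See Section \ref{outbin}.
\end{IEEEproof}

\section{Inner Bounds}\label{inner}
\subsection{Proof of Achievability of $\cS_m$}\label{ach}
By treating a block as one letter, we may take $m=1$. The polygon \eqref{Sm} has dominant corners $(A,B)$ and $(0,A+B)$. Since $Y_1\succeq Y_2$,
\begin{equation}\label{sum}
A+B\le I(X;Y_1|U_1)-I(X;Y_3|U_1),
\end{equation}
so the second corner is dominated by the first corner of the choice $U_2=U_1$. It is therefore enough to achieve $(A,B)$. By convexity of $\cE$, we may also take $U_1$ constant.

Write $U=U_2$, $a_k=I(U;Y_k)$ and $b_k=I(X;Y_k|U)$. For $\xi>0$, let
\[
R_1=(a_2-\xi)^+,\qquad R_2=(b_1-\xi)^+,\qquad R'=(b_3-\xi)^+\le R_2.
\]

\underline{Codebook generation:} Draw $2^{nR_1}$ sequences $\mathbf{u}(w_1)$ with independent letters from $p(u)$. For each of them, draw $2^{nR_2}$ sequences $\mathbf{x}(w_1,w_2)$ letter by letter from $p(x|u)$. Split $W_2$ as $(V,V')$, where $V'$ has rate $R'$.

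\underline{Encoding:} Transmit $\mathbf{x}(w_1,w_2)$.

\underline{Decoding:} Receivers 1 and 2 find $W_1$ by joint typicality, and receiver 1 then finds $W_2$. For the analysis, we also let receiver 3 find $V'$ when it is told $(W_1,V)$. Each rate is either zero or below the relevant mutual information, because $a_1\ge a_2$. Hence all the error probabilities vanish on average over codebooks. The expected distance between $p(u,x)$ and the joint type of the transmitted pair also vanishes. We fix a sequence of codebooks with all these properties.

\subsection{Equivocation Calculation}\label{eqv}
The channel is memoryless, and mutual information is concave in the input distribution. The convergence of the joint types therefore gives
\[
I(W_1,W_2;\bY_3)\le n(a_3+b_3)+o(n),\qquad I(W_2;\bY_3|W_1)\le nb_3+o(n).
\]
By Fano's inequality, $I(W_2;\bY_3|W_1)\ge I(V';\bY_3|W_1,V)\ge nR'-o(n)$. It follows that $I(W_1;\bY_3)\le n(a_3+\xi)+o(n)$, and so
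\[
H(W_1|\bY_3)\ge n(A-2\xi)-o(n),\qquad H(W_2|W_1,\bY_3)\ge n(B-\xi)-o(n).
\]
These two bounds imply all three conditions in \eqref{sec}. Letting $\xi\to0$ proves $\cS_m\subseteq\cE$.

\subsection{Achievable Rates for the Ternary BC}\label{achter}
Let $\bX$ be uniform on $\Zt^m$, let $U_1$ be constant, and let $U_2=(X_2-X_1,\dots,X_m-X_1)$. The channels commute with translations, so in computing $g$ we may assume that one uniform symbol is repeated $m$ times.

The posterior of this symbol is uniform on the intersection of the $m$ lists. Under $Y^{(s)}$, the intersection contains a given wrong symbol with probability $2^{-m}$, and contains both wrong symbols with probability $(s/2)^m$. Hence
\[
H(\bX|\bY^{(s)},U_2)=2\big(2^{-m}-(s/2)^m\big)+(s/2)^m\log3=2^{1-m}-c(s/2)^m,
\]
and therefore
\begin{equation}\label{rep}
g(s)=c(s/2)^m.
\end{equation}
By \eqref{AB}, $A/m=c/4-\delta_m$ and $B/m=2^m\delta_m$. The choice $U_2=\bX$ gives the point $(c/4,0)$. By convexity, $\rho_m(\delta)\ge2^m\delta$ for $\delta\le\delta_m$, as claimed in Theorem \ref{thm1}.

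Given $0<\delta\le c/4$, choose $m$ with $\delta_{m+1}<\delta\le\delta_m$. Then $m+1\le2m\le\log(c/\delta)$ and $4^{m+1}(m+1)>c/\delta$. Thus
\[
\rho(\delta)\ge2^m\delta\ge\frac12\sqrt{\frac{c\,\delta}{\log(c/\delta)}},
\]
which is the lower bound in Theorem \ref{thm2}.

\subsection{Achievable Rates for the Nine-Input BC}\label{achnine}
The input is $X=(X',X'')\in\Zt^2$. Each letter is \emph{active} with probability $\epsilon$ and \emph{idle} otherwise, independently of the input, and the receivers are told which.
\begin{enumerate}
\item At an idle letter, both $Y_1$ and $Y_3$ show $X'-X''$.
\item At an active letter, $Y_k$ shows $X'$ and $X''$ through two independent copies of channel $k$ of the ternary BC, for $k=1,3$.
\end{enumerate}
Then $Y_1\succeq Y_3$, and we put $Y_2=Y^{(t)}$. Here $\Delta$ is $\epsilon$ times the corresponding difference for two uses of the ternary channels. By Relation \ref{rel1} below, $C=\epsilon c$, and this value is attained by the uniform input.

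Take $N$ independent uniform letters, indexed cyclically. Let $U_1$ be constant and $U_2=(X_i''-X'_{i+1})_{i=1}^N$. By translation invariance we may condition on $U_2=0$. Each pair of neighboring letters then shares one symbol, and these $N$ symbols are independent and uniform.

Suppose that $k$ letters are active. The outputs of the idle letters do not depend on $s$. If $k\ge1$, the active letters cut the cycle into $k$ arcs. Given the idle outputs, each arc has one unknown uniform symbol, and these symbols are independent. Each is observed through two lists, one at each end of its arc.

If $k\ge2$, the two lists come from different letters and have independent switches. By \eqref{rep}, each arc then contributes $cs^2/4$ to $g(s)$. The cases $k\le1$ contribute $O(1)$. Since the mean of $k$ is $N\epsilon$,
\[
g(s)=NCs^2/4+O(1).
\]
Letting $N\to\infty$ in \eqref{AB} gives $(tC-t^2C/4,\ C/4)\in\cE$. This proves the second inequality in \eqref{nine}.

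\section{Outer Bounds}\label{outer}
We first prove two relations for a pair $Y_1\succeq Y_3$, a block $\bX$ of $m$ letters, and any $U_2$. We write $\Delta(X_i|V)$ for the expectation of $\Delta$ at the conditional distribution of $X_i$ given $V$. Since $\Delta$ is concave, further conditioning cannot increase this quantity. The subscript $-i$ means that letter $i$ is omitted.

\begin{relation}\label{rel1}
For $0\le s\le1$,
\begin{equation}\label{der}
g'(s)=\sum_{i=1}^m\Delta(X_i|U_2,\bY^{(s)}_{-i}),\qquad 0\le s^mg(1)\le g(s)\le msC.
\end{equation}
\end{relation}
\begin{IEEEproof}
For $T\subseteq\{1,\dots,m\}$, let $\bY[T]$ be the output when channel 1 is used on $T$ and channel 3 elsewhere. Put $\gamma(T)=I(\bX;\bY[T]|U_2)-I(\bX;\bY_3|U_2)$, so that
\begin{equation}\label{bern}
g(s)=\sum_Ts^{|T|}(1-s)^{m-|T|}\gamma(T).
\end{equation}
For $i\notin T$, the chain rule with letter $i$ taken last gives
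\[
\gamma(T\cup\{i\})-\gamma(T)=\Delta(X_i|U_2,\bY[T]_{-i})\in[0,C].
\]
Differentiating \eqref{bern} now gives the formula for $g'$. Also, $0\le\gamma(T)\le|T|C$ and $\gamma(\{1,\dots,m\})=g(1)$. Substituting these into \eqref{bern} gives the inequalities.
\end{IEEEproof}

\begin{relation}\label{rel2}
For a switch BC, if $(tC-\delta,R_{2e})$ satisfies \eqref{Sm}, then
\begin{equation}\label{two}
g(t)\le m\delta,\qquad mR_{2e}\le m\delta+g(1)-g(t).
\end{equation}
\end{relation}
\begin{IEEEproof}
Relation \ref{rel1} with $U_1$ in place of $U_2$, together with \eqref{AB}, gives $A\le mtC-g(t)$. Substitute this into \eqref{Sm}.
\end{IEEEproof}

In particular, $R_{1e}\le tC$. The bounds derived below from Relation \ref{rel2} are continuous in $(\delta,R_{2e})$, so they pass to the closures that define $\cS_m$ and $\cE$.

\subsection{Proof of the Outer Bounds in Lemma \ref{lem}}\label{outgen}
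Given a code of length $n$, put $m=n$, $U_1=W_0$ and $U_2=(W_0,W_1)$. By Fano's inequality,
\begin{align*}
H(W_1|W_0,\bY_3)&\le I(W_1;\bY_2|W_0)-I(W_1;\bY_3|W_0)+o(n)=A+o(n),\\
H(W_2|U_2,\bY_3)&\le I(W_2;\bY_1|U_2)-I(W_2;\bY_3|U_2)+o(n)\stackrel{(a)}{\le}B+o(n),
\end{align*}
where (a) holds because $I(\bX;\bY_1|U_2,W_2)\ge I(\bX;\bY_3|U_2,W_2)$. Since $H(W_0|\bY_3)=o(n)$, the conditions \eqref{sec} imply \eqref{Sm} up to $o(n)$. Hence $\cE$ lies in the closure of $\bigcup_m\cS_m$.

Let $C_k=\max_p[I(X;Y_k)-I(X;Y_3)]$. Relation \ref{rel1} for the pair $Y_2\succeq Y_3$ gives $A\le mC_2$. For the pair $Y_1\succeq Y_3$, together with \eqref{sum}, it gives $A+B\le mC_1$. Thus $\cE\subseteq[0,C_2]\times[0,C_1]$. The convex set $\cS_1$ contains $(C_2,0)$ and $(0,C_1)$, so $\cE\subseteq2\cS_1$.

\subsection{Proof of the Bounds on the $m$-Letter Regions}\label{outm}
For any switch BC, Relations \ref{rel1} and \ref{rel2} give
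\[
mR_{2e}\le m\delta+(t^{-m}-1)g(t)\le t^{-m}m\delta.
\]
Hence $\rho_m(\delta)\le t^{-m}\delta$, which completes the proof of Theorem \ref{thm1}. For $m=1$, time sharing attains this bound, so $\rho_1(\delta)=\delta/t$.

Now consider the nine-input BC. With probability at least $1-m\epsilon$, all letters other than $i$ are idle. The contribution $d_i$ of this event to $\Delta(X_i|U_2,\bY^{(s)}_{-i})$ does not depend on $s$, and the complementary event contributes between $0$ and $m\epsilon C$. By \eqref{der},
\[
g(t)\ge t\sum_id_i,\qquad g(1)\le\sum_id_i+m^2\epsilon C\le g(t)/t+m^2\epsilon C.
\]
Relation \ref{rel2} then gives $R_{2e}\le\delta/t+m\epsilon C$. This is the first inequality in \eqref{nine}.

\subsection{Proof for Binary-Input Switch BCs}\label{outbin}
Let $p=\Pr\{X=1\}$. For any channel with output $V$, we have $I(X;V)=ap\log(1/p)+O(p)$ as $p\to0$, where $a$ is the probability under input 1 of the outputs that are impossible under input 0. By concavity, $\Delta(p)\ge C\min\{p,1-p\}$. So $\Delta$ has exact order $p$ or $p\log(1/p)$ near $0$, and the corresponding statement holds near $1$.

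Choose $V$ to be the output of a binary symmetric channel, a Z-channel or a noiseless channel, so that $I(X;V)$ has the same orders as $\Delta$ at both ends. For some $K_0$, we then have $\Delta(p)/K_0\le I(X;V)\le K_0\Delta(p)$ for all $p$. Let $V_i$ be the output of this channel for input $X_i$. By \eqref{der}, $g'(s)$ is within a factor $K_0$ of
\[
\sum_iI(X_i;V_i|U_2,\bY^{(s)}_{-i})=\sum_i\big[I(X_i;V_i|U_2)-I(V_i;\bY^{(s)}_{-i}|U_2)\big].
\]
The right side is nonincreasing in $s$ by the less noisy order. Hence $g'(s)\le K_0^2g'(s')$ for $s\ge s'$, and so $g(1)-g(t)\le K_0^2g(t)/t$. Relation \ref{rel2} gives $R_{2e}\le(1+K_0^2)\delta/t$ for every $m$. Theorem \ref{thm4} follows from Lemma \ref{lem}.

\subsection{Proof of the Outer Bound for the Ternary BC}\label{outter}
We need a bound on $g(1)/m$ in terms of $g(1/2)/m$ that does not depend on $m$. The Appendix shows that
\begin{equation}\label{minp}
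\tfrac12\min_xp(x)\le\Delta(p)\le\sqrt{\min_xp(x)}.
\end{equation}
So $g'$ measures how often all three values of a letter remain plausible. The less noisy order compares hypotheses only two at a time. We pass from two to three by giving the receivers a little extra information.

Fix $0<\epsilon\le1$. Let $L$ be the output of a further independent channel, which gives $\Zt$ with probability $1-\epsilon$ and otherwise gives a uniformly chosen list containing $X$. Put $Z^{(s)}=Y^{(s)}\cap L$. The probability of any pair of lists is the same for all inputs in their intersection. Hence $Z^{(s)}$ is a sufficient statistic for $(Y^{(s)},L)$, and
\begin{equation}\label{suff}
X\to Z^{(s)}\to Y^{(s)},\qquad Z^{(s)}\succeq Z^{(\tau)}\ \text{ for }s\ge\tau.
\end{equation}

\begin{relation}\label{rel3}
Let $S\in\{0,1,2\}$ be jointly distributed with an input sequence $\bX$ of any length. For an output $V$, put $O(V)=\E\min_a\Pr\{S=a|V\}$. If $1/4\le\tau\le s\le1$, then
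\[
O(\bZ^{(s)})\le6\,O(\bY^{(\tau)})^{\epsilon^2/1028}.
\]
\end{relation}
\begin{IEEEproof}
For a measure $\mu$ on input sequences, let $\mu P_s$ be the measure it induces on $\bZ^{(s)}$. Put $M_s(\mu,\nu)=\sum_{\mathbf z}\min\{\mu P_s(\mathbf z),\nu P_s(\mathbf z)\}$. If $\mu+\nu$ has total mass $\sigma\le1$, then
\begin{equation}\label{pair}
M_s(\mu,\nu)\le\sqrt{M_\tau(\mu,\nu)}.
\end{equation}
To see this for $\sigma>0$, let $(\mu/\sigma,\nu/\sigma)$ be the joint law of a bit $U$ and the input. By \eqref{suff}, $H(U|\bZ^{(s)})\le H(U|\bZ^{(\tau)})$. Since $2q\le h(q)\le2\sqrt q$ for $q\le1/2$, Jensen's inequality gives $M_s/\sigma\le\sqrt{M_\tau/\sigma}$, which implies \eqref{pair}.

a) \emph{Many inputs of class 0 can be confused with each of the other classes.} Let $\mu_a(\mathbf x)=\Pr\{S=a,\bX=\mathbf x\}$, $\eta=O(\bZ^{(s)})$ and $\theta=\eta^2/32$. We may assume $\eta>0$. For $a=1,2$, define
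\[
F_a=\{\mathbf z:\mu_aP_\tau(\mathbf z)\ge\theta\,\mu_0P_\tau(\mathbf z)\},
\]
and let $\nu_a$ be the restriction of $\mu_0$ to the inputs $\mathbf x$ with $P_\tau(F_a|\mathbf x)<\theta$. Then
\[
M_\tau(\nu_a,\mu_a)\le\nu_aP_\tau(F_a)+\mu_aP_\tau(F_a^c)\le2\theta,
\]
so $M_s(\nu_a,\mu_a)\le\eta/4$ by \eqref{pair}. Let $\mathcal G$ be the set of inputs with $P_\tau(F_a|\mathbf x)\ge\theta$ for both $a=1$ and $a=2$. Outside $\mathcal G$ we have $\mu_0\le\nu_1+\nu_2$, and hence
\[
\eta=\sum_{\mathbf z}\min_a\mu_aP_s(\mathbf z)\le\mu_0(\mathcal G)+M_s(\nu_1,\mu_1)+M_s(\nu_2,\mu_2).
\]
Therefore $\mu_0(\mathcal G)\ge\eta/2\ge\theta$.

b) \emph{The two confusions can occur together.} Write $\bY=\bY^{(\tau)}$. Let $\bZ$ and $\bZ'$ be its letterwise intersections with two conditionally independent copies of $\bL$. Given $\bX=\mathbf x$, the pairs $(Z_j,Z_j')$ are independent over $j$. Each pair takes each of its 16 possible values with probability at least
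\[
(\tau/2)(\epsilon/4)^2\ge\alpha\triangleq\epsilon^2/128,
\]
because $Y_j=\Zt$ with probability $\tau/2$. By inequality \eqref{rhc} of the Appendix, every $\mathbf x\in\mathcal G$ satisfies $\Pr\{\bZ\in F_1,\bZ'\in F_2|\mathbf x\}\ge\theta^{4/\alpha}$. So the event ${\tt E}=\{S=0,\bZ\in F_1,\bZ'\in F_2\}$ has probability at least $\theta^{1+4/\alpha}$.

c) \emph{All three classes are then plausible given $\bY$.} By \eqref{suff}, $S\to\bZ\to\bY$. For every $\mathbf y$,
\begin{align*}
\Pr\{S=1,\bY=\mathbf y\}&\ge\sum_{\mathbf z\in F_1}\mu_1P_\tau(\mathbf z)\,p(\mathbf y|\mathbf z)\\
&\ge\theta\Pr\{S=0,\bZ\in F_1,\bY=\mathbf y\}\ge\theta\Pr\{{\tt E},\bY=\mathbf y\}.
\end{align*}
The same lower bound holds for $S=2$ by using $\bZ'$, and it is immediate for $S=0$. Summing over $\mathbf y$ gives
\[
O(\bY)\ge\theta^{2+4/\alpha}\ge\theta^{514/\epsilon^2}\ge(\eta/6)^{1028/\epsilon^2},
\]
as required.
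\end{IEEEproof}

Now let $(c/4-\delta,R_{2e})$ satisfy \eqref{Sm}. By Relation \ref{rel2}, $g(1/2)\le m\delta$. By the mean value theorem, some $\tau\in[1/4,1/2]$ has $g'(\tau)\le4m\delta$.

For each $i$ and each value of $U_2$, apply Relation \ref{rel3} with $S=X_i$ and input $\bX_{-i}$. Let a bar denote the average over $U_2$ and a uniform $i$. By \eqref{der} and \eqref{minp}, $\overline{O(\bY^{(\tau)}_{-i})}\le8\delta$.

Let $\hat g$ be the function \eqref{g} for the pair of channels $(Y_1,L)\succeq(Y_3,L)$. Relation \ref{rel1} gives
\[
\hat g'(s)=\sum_i\Delta(X_i|U_2,\bY^{(s)}_{-i},\bL).
\]
For $s\le\tau$, we drop $\bL$ from the conditioning and obtain $\hat g'(s)\le g'(s)$. Thus $\hat g(\tau)\le m\delta$. For $s\ge\tau$, we drop only $L_i$ and obtain
\[
\frac{\hat g'(s)}{m}\stackrel{(a)}{\le}\Big(\overline{O(\bZ^{(s)}_{-i})}\Big)^{1/2}\stackrel{(b)}{\le}\sqrt6\,(8\delta)^{\epsilon^2/2056},
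\]
where (a) is by \eqref{minp} and (b) is by Relation \ref{rel3}, each combined with Jensen's inequality.

The channel $L$ has capacity at most $\epsilon\log3$, so
\[
g(1)\le\hat g(1)+I(\bX;\bL|U_2,\bY_3)\le\hat g(1)+2m\epsilon.
\]
Substituting into \eqref{two} gives a bound that does not involve $m$. By Lemma \ref{lem},
\begin{equation}\label{final}
\rho(\delta)\le2\delta+2\epsilon+3(8\delta)^{\epsilon^2/2056}\qquad\text{for all }0<\epsilon\le1.
\end{equation}
Setting $\delta=0$ and letting $\epsilon\to0$ gives $\rho(0)=0$. For small $\delta>0$, put $\ell=\log(1/(8\delta))$ and $\epsilon^2=2056(\log\ell)/\ell$. The last term in \eqref{final} is then $3/\ell$, and the upper bound in Theorem \ref{thm2} follows.

\section{Conclusion}\label{concl}
We have studied the 3-receiver BC with 3 degraded message sets when the receivers form a less noisy chain and the weakest is the wiretapper. For one ternary channel, a face of every $m$-letter superposition region was found exactly. Each of these regions loses an unbounded factor in the rate of the second confidential message near the largest rate of the first. The degradedness assumptions in \cite{eu,bp} therefore cannot be replaced by less noisy assumptions, even if their formulas are evaluated on blocks of any fixed length. For nine inputs, no fixed block length guarantees an approximation factor below $5/4$.

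Two gaps remain. The bounds in \eqref{main} do not determine the order of $\rho(\delta)$, and the worst-case approximation factor is located only between $5/4$ and $2$. Our results concern the regions $\cS_m$ and the bounds contained in them, and do not exclude a finite formula of a different form.

\appendix
Here we verify the properties of $\Delta$ for the ternary BC, and derive the form of reverse hypercontractivity used in Relation \ref{rel3}.

\emph{The function $\Delta$.} Write $p_x=p(x)$. Since $\Delta(p)=H(X|Y_3)-H(X|Y_1)$,
\begin{equation}\label{Delta}
2\Delta(p)=\sum_{x<x'}(p_x+p_{x'})\,h\Big(\frac{p_x}{p_x+p_{x'}}\Big)-H(X).
\end{equation}
At an interior point, take a direction $(p_x\phi_x)_x$ with $\sum_xp_x\phi_x=0$. The second derivative of \eqref{Delta} in this direction is
\[
-\frac1{\ln2}\sum_{x<x'}p_xp_{x'}(\phi_x-\phi_{x'})^2\Big(\frac1{p_x+p_{x'}}-1\Big)\le0.
\]
So $\Delta$ is concave and $Y_1\succeq Y_3$. By symmetry, its maximum is at the uniform input, where it equals $(2-\log3)/2=c/2$. By \eqref{Delta}, it vanishes whenever some $p_x$ is zero.

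Let $q=\min_xp_x$. Then $p$ is a mixture of the uniform distribution, with weight $3q$, and a distribution on at most two symbols. Hence $\Delta(p)\ge3qc/2\ge q/2$.

For the upper bound, suppose $q=p_0$. Then $H(X)$ equals $h(q)$ plus the term of the pair $\{1,2\}$ in \eqref{Delta}. Each of the other two terms is at most $h(q)$, because $v\,h(q/v)$ increases with $v$. Hence $2\Delta(p)\le h(q)\le2\sqrt q$. This proves \eqref{minp}.

\emph{Reverse hypercontractivity.} Let $(Z_j,Z'_j)$ be independent pairs, where $Z_j$ and $Z_j'$ have the same law $\pi_j$ on a finite set. Suppose each pair of values has probability at least $\alpha\in(0,1)$. We claim that
\begin{equation}\label{rhc}
\Pr\{\bZ\in F_1\}\ge\theta,\ \ \Pr\{\bZ'\in F_2\}\ge\theta\quad\Longrightarrow\quad\Pr\{\bZ\in F_1,\bZ'\in F_2\}\ge\theta^{4/\alpha}.
\end{equation}
Let $\Pi_j$ be the operator that averages over $\pi_j$, and let $T=\bigotimes_j((1-\alpha)I+\alpha\Pi_j)$. By \cite[Corollary 1.11]{mos}, $\|Tf\|_{r'}\ge\|f\|_r$ for every positive $f$, provided that $r'<r<1$ and $1-\alpha\le(1-r)/(1-r')$. These conditions hold for $r=1-\sqrt{1-\alpha}\ge\alpha/2$ and its H\"older conjugate $r'=r/(r-1)$.

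The transition kernel from $Z_j$ to $Z'_j$ has all entries at least $\alpha$. It can therefore be written as $\alpha\Pi_j+(1-\alpha)J_j$, where $J_j$ is a kernel that preserves $\pi_j$. The kernel from $\bZ$ to $\bZ'$ is then $TJ$, with $J=\bigotimes_jJ_j$. For positive $f_1,f_2$,
\[
\E[f_1(\bZ)f_2(\bZ')]\stackrel{(a)}{\ge}\|f_1\|_r\|TJf_2\|_{r'}\ge\|f_1\|_r\|Jf_2\|_r\stackrel{(b)}{\ge}\|f_1\|_r\|f_2\|_r,
\]
where (a) is the reverse H\"older inequality and (b) is Jensen's inequality. Letting $f_1$ and $f_2$ decrease to the indicators of $F_1$ and $F_2$ gives the lower bound $\theta^{2/r}\ge\theta^{4/\alpha}$, which is \eqref{rhc}.

\end{document}
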